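# Optimal Complexity of Random Subspace Second-order Algorithms under Low-rank Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

Random subspace second-order methods are designed for large nonconvex problems with low-rank Hessians, but their iteration bounds grow with the ambient dimension $n$. We determine how far these bounds can be improved. Suppose that the initial optimality gap is at most $D$, and that the Hessian is $M$-Lipschitz and lies, at every point, within nuclear distance $\tau$ of a matrix of rank at most $r$. Its range may vary from point to point. For subspace dimension $s\ge 2r+2$, a rescaled Random Subspace Homogenized Trust Region method finds an $\varepsilon$-stationary point, with constant probability, in
$$O\big(\sqrt M D\,\varepsilon^{-3/2}+(\tau/s)D\,\varepsilon^{-2}\big)$$
iterations, with no dependence on $n$. For $r\ge6$, small $\varepsilon$ and $n\ge\tau D/\varepsilon^2$, we prove a lower bound that matches up to an absolute constant. It covers all randomized algorithms, including those that choose their subspaces adaptively. In particular, $\Omega(\varepsilon^{-3/2})$ queries are necessary for functions of six variables, even when all derivatives are available.

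## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is twice continuously differentiable and bounded below, and derivatives are available along only $s\le n$ directions at a time. A *subspace query* consists of a point $x$ and a matrix $P\in\mathbb R^{s\times n}$. It returns $f(x)$, $P\nabla f(x)$ and $P\nabla^2f(x)P^\top$.

**Overview of existing guarantees.** Higuchi, Poirion and Takeda (2025) proposed the Random Subspace Homogenized Trust Region method (RSHTR), which makes one Gaussian subspace query per iteration. They obtain $O((n/s)^{3/4}\varepsilon^{-3/2})$ iterations when $f$ has low effective dimension, meaning that it varies only along a fixed subspace of dimension at most $s$. For second-order stationarity they assume a low-rank Hessian at the output, and report a loss of $(n/s)^3$ against the full-space method.

They motivate these assumptions by the Hessians of neural networks. Such Hessians are only approximately of low rank, and their leading eigenspaces move. This leads to our question:

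*How many subspace queries are needed when the Hessian is everywhere close to a low-rank matrix?*

**Table 1.** Iteration and query bounds for $M=D=1$. The last three rows are proved here. The last row needs $n\ge\tau/\varepsilon^2$.

| | Structure of $f$ | Bound |
|---|---|---|
| Higuchi et al., first order | effective dimension $\le s$ | $O((n/s)^{3/4}\varepsilon^{-3/2})$ |
| Higuchi et al., second order | rank $\le s$ at the output | $O((n/s)^{3}\varepsilon^{-3/2})$ |
| Carmon et al. (2020) | dimension $\mathrm{poly}(1/\varepsilon)$ | $\Omega(\varepsilon^{-3/2})$ |
| Wu et al. (2026) | dimension $O(\log(1/\varepsilon))$ | $\Omega(\varepsilon^{-3/2})$ |
| Theorem 3.2 | rank $\le s/2-1$ plus tail $\tau$, everywhere | $O(\varepsilon^{-3/2}+\frac\tau s\varepsilon^{-2})$ |
| Theorem 3.3 | dimension $6$ | $\Omega(\varepsilon^{-3/2})$ |
| Theorem 3.4 | rank $1$ plus tail $\tau$, everywhere | $\Omega(\frac\tau s\varepsilon^{-2})$ |

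**Our research idea.** A Gaussian step $P^\top u$ has length about $\sqrt{n/s}\,\|u\|$. The powers of $n/s$ arise from inserting this length into Taylor's bound. We show that an everywhere low-rank Hessian makes the Taylor error as small as that of a step of length $\|u\|$.

This is easy for a fixed effective subspace. In general, the range of the Hessian at the end of the step depends on the step itself. We handle this dependence by adding a second, independent Gaussian step and conditioning on the sum.

For the lower bound, the usual chain of hidden coordinates is unavailable, because its Hessian rank grows with $1/\varepsilon$. We instead hide a moving well inside nested balls in $\mathbb R^5$, and use a sixth coordinate as its clock.

**Contribution.** Under a Lipschitz Hessian and the everywhere low-rank condition (Assumptions 1 and 2), we prove:

- a Taylor bound on Gaussian subspaces that is independent of $n$ (Theorem 3.1);
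- first- and second-order guarantees for a rescaled RSHTR with $s\ge2r+2$, free of all factors $n/s$ (Theorem 3.2);
- two lower bounds for arbitrary randomized algorithms (Theorems 3.3 and 3.4). They show that the first-order guarantee is optimal for $r\ge6$, small $\varepsilon$ and $n\ge\tau D/\varepsilon^2$ (Corollary 3.1).

Our rank condition is weaker than low effective dimension. Unlike the second-order assumption of Higuchi et al., it is imposed at every point, and we use subspaces about twice as large as the rank.

### 1.1 Existing upper and lower bounds for nonconvex optimization

Cartis, Shao and Tansley (2025) prove $O(\varepsilon^{-3/2})$ bounds for random subspace cubic regularization with low-rank Hessians. Cartis and Roberts (2026) give second-order bounds for a derivative-free method. Both bounds depend polynomially on $n$.

Trace conditions are known to reduce the dimension dependence of methods that use function values; see Malladi et al. (2023) and Yue et al. (2023). The cubic-regularization bound of Yue et al. retains a term linear in $n$. Peng, Tang and Jia (2026) give upper and lower bounds for function-value queries under a trace condition. Our term in $\tau$ is the counterpart of these trace terms for subspace queries.

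Carmon et al. (2020) proved the $\Omega(\varepsilon^{-3/2})$ bound in polynomial dimension, and Wu et al. (2026) reach logarithmic dimension. For Lipschitz *gradients*, Ou, Paudice and Wang (2026) prove $\widetilde\Omega(\varepsilon^{-2})$ in dimension six. They report an independent bound without logarithms in dimension seven by Zhou, Liu and Suzuki (2026).

Two ideas in our Theorem 3.3 already appear in Ou et al.: nested rooms with hidden exits, and averaging over a breakpoint of the hidden path. Our construction also controls third derivatives and loses no logarithm. We know of no earlier $\Omega(\varepsilon^{-3/2})$ bound for all randomized second-order algorithms in a fixed dimension.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. For a random $X$, put $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. Balls $B(x,\rho)$ are closed. The letters $C,c$ denote positive absolute constants that may change from line to line. An $\varepsilon$-FOSP is a point with $\|\nabla f\|\le\varepsilon$. It is an $\varepsilon$-SOSP if also $\nabla^2f\succeq-\sqrt{M\varepsilon}\,I$.

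## 2 Proposed method

### 2.1 Existing algorithm: RSHTR

Write $g_k=\nabla f(x_k)$ and $H_k=\nabla^2f(x_k)$. RSHTR draws $P_k\in\mathbb R^{s\times n}$ with independent $\mathcal N(0,1/s)$ entries and forms $\tilde g_k=P_kg_k$ and $\tilde H_k=P_kH_kP_k^\top$. Following the homogenization of Zhang et al. (2022), it computes a leftmost eigenvector $[v;t]$ of
$$\begin{bmatrix}\tilde H_k&\tilde g_k\\ \tilde g_k^\top&-\delta\end{bmatrix}.$$
It then truncates the direction $P_k^\top v/t$ to length $\Delta$ in $\mathbb R^n$.

### 2.2 Rescaled RSHTR

We measure the radius in $\mathbb R^s$ instead, as Cartis and Roberts (2026) do for their method. We also homogenize in units in which the radius equals one.

**Algorithm 1 (rescaled RSHTR).** Start from $x_0=0$. For $k=0,\dots,T-1$:

1. Draw a fresh Gaussian matrix $P_k$ as above.
2. Find the smallest eigenvalue $-\theta_k$, and a corresponding unit eigenvector $[v_k;t_k]$ with $t_k\ge0$, of
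$$\begin{bmatrix}\tilde H_k&\tilde g_k/\Delta\\ \tilde g_k^\top/\Delta&-\delta\end{bmatrix}.\tag{1}$$
3. Set $u_k=\Delta v_k/\max\{t_k,\|v_k\|\}$ and $x_{k+1}=x_k+P_k^\top u_k$.

Iteration $k$ is called *short* if $\|v_k\|<t_k$ and $\theta_k\le2\delta$.

### 2.3 Total computational complexity and space complexity

In the cost model of Higuchi et al., a Hessian-vector product costs $O(n)$. An iteration then takes $O(s^2n)$ operations and $O(sn)$ space. For $\tau=0$ and $s\ge2r+2$, Theorem 3.2 gives a total cost of $O(\varepsilon^{-3/2}s^2n)$. Their bound under low effective dimension is $O(\varepsilon^{-3/2}s^{5/4}n^{7/4})$.

## 3 Theoretical analysis

We first analyze one iteration, then derive the global guarantee, and finally state the lower bounds. All proofs are in Appendix B.

**Assumption 1.** The Hessian of $f$ is $M$-Lipschitz in operator norm, and $f(0)-\inf f\le D$.

**Assumption 2.** For an integer $r\ge1$ and some $\tau\ge0$, we have $\sum_{i>r}\sigma_i(\nabla^2f(x))\le\tau$ for every $x\in\mathbb R^n$.

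Equivalently, each Hessian is the sum of a matrix of rank at most $r$ and a matrix of nuclear norm at most $\tau$.

Even for $\tau=0$, this does not bound the effective dimension. Let $\varphi$ be a nonzero smooth bump supported in $(0,1)$, and consider $\sum_{i=2}^n\varphi(x_1-i)\cos x_i$. Its Hessian has rank at most two, and its constants $M,D$ do not depend on $n$. Yet its gradients span $\mathbb R^n$.

Throughout, put
$$\mu=M\Delta+\tau/s,\qquad U=\sqrt M D\,\varepsilon^{-3/2},$$
and let $R_x(d)=f(x+d)-f(x)-\nabla f(x)^\top d-\frac12d^\top\nabla^2f(x)d$.

**Theorem 3.1 (Taylor bound on a Gaussian subspace).** Suppose Assumptions 1 and 2 hold and $s\ge\max\{r,2\}$. Fix $x$ and $\Delta>0$, let $P\in\mathbb R^{s\times n}$ have independent $\mathcal N(0,1/s)$ entries, and define
$$S=\max_{j=0,1,2}\ \sup_{\|u\|\le\Delta}\frac{\|\nabla^jR_x(P^\top u)\|}{\mu\,\Delta^{2-j}}.$$
Then $\|S\|_{L^{6s}}\le C_0$ for an absolute constant $C_0\ge1$.

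The derivatives of $R_x$ here are the full derivatives in $\mathbb R^n$. Let $S_k$ denote the value of $S$ for $(x_k,P_k)$.

**Lemma 3.1.** At every iteration,
$$f(x_{k+1})-f(x_k)\le-\tfrac12\delta\Delta^2\,\mathbf 1\{k\text{ is not short}\}+\mu\Delta^2S_k.$$

**Lemma 3.2.** Suppose Assumptions 1 and 2 hold, $2r+2\le s\le n$ and $\delta=40C_0\mu$. There is an absolute constant $C_1\ge1$ such that, given $x_k$, both of the following hold with probability at least $1-3e^{-s}$:

- $S_k\le2C_0$;
- if iteration $k$ is short, then $\|g_{k+1}\|\le C_1\mu\Delta$ and $H_{k+1}\succeq-C_1\mu I$.

### 3.1 Global convergence independent of the dimension

**Theorem 3.2 (Upper bound).** Suppose Assumptions 1 and 2 hold and $2r+2\le s\le n$. Let $\Delta>0$ solve $C_1^2(M\Delta+\tau/s)\Delta=\varepsilon$. Set $\delta=40C_0\mu$ and $T=\lceil40D/(\delta\Delta^2)\rceil$. Then
$$T\le1+C\Big(\frac{\sqrt MD}{\varepsilon^{3/2}}+\frac{\tau D}{s\,\varepsilon^2}\Big).$$
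Moreover, the bounds
$$\|\nabla f(x_{k+1})\|\le\varepsilon,\qquad\nabla^2f(x_{k+1})\succeq-\big(\sqrt{M\varepsilon}+C_1\tau/s\big)I\tag{2}$$
hold under either of two output rules:

(a) If $k$ is drawn independently and uniformly from $\{0,\dots,T-1\}$, then (2) holds with probability at least $4/5$.

(b) With probability at least $1-3Te^{-s}$, some iteration $k<T$ is short, and the first such iteration satisfies (2).

For $\tau=0$, the output is an $\varepsilon$-SOSP. Subspaces of dimension $2r+2$ therefore attain the iteration bound of the full-space cubic Newton method (Nesterov and Polyak, 2006), up to an absolute constant.

### 3.2 Lower bound at rank six

One might hope that bounded rank also improves the exponent $3/2$. The next theorem rules this out, even when the effective subspace is fixed and known.

**Theorem 3.3 (Lower bound at bounded rank).** Let $n\ge6$ and $U\ge C$. Consider a randomized algorithm that makes at most $cU$ queries, each returning the value and all derivatives of $f$ at a chosen point. There is a $C^\infty$ function $f$ on which it outputs an $\varepsilon$-FOSP with probability less than $1/2$. This function satisfies Assumption 1, depends only on $x_1,\dots,x_6$, and has a $C(M^2D)^{1/3}$-Lipschitz gradient.

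The gradient Lipschitz constant does not depend on $\varepsilon$. The instance thus satisfies the smoothness assumption of Higuchi et al., and also their rank assumption whenever $s\ge6$.

### 3.3 Lower bound for the spectral tail

**Theorem 3.4 (Lower bound in $\tau$).** Let $\tau>0$, $U\ge C$ and $n\ge\tau D/\varepsilon^2$. Consider a randomized algorithm that makes at most $T$ queries, each returning the entire restriction of $f$ to a chosen affine subspace of dimension at most $s$. Suppose it outputs an $\varepsilon$-FOSP with probability at least $1/2$ for every convex $f$ satisfying Assumptions 1 and 2 with $r=1$. Then
$$(T+1)(s+1)\ge\frac{\tau D}{8\varepsilon^2}.$$

The Hessians of the hard instances vanish at every stationary point. Taking $\tau=n\varepsilon^2/D$ gives $T+1\ge n/(8s+8)$. Thus rank deficiency at the stationary points alone cannot give a bound independent of $n$.

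### 3.4 Optimal complexity

Let $\mathcal T$ be the least number of subspace queries with which some randomized algorithm finds an $\varepsilon$-FOSP, with probability at least $1/2$, for every $f$ satisfying Assumptions 1 and 2. The algorithm may choose its points and matrices in any measurable way from the past answers. Theorems 3.2–3.4 give the following.

**Corollary 3.1.** If $r\ge6$, $2r+2\le s\le n$, $U\ge C$ and $n\ge\tau D/\varepsilon^2$, then
$$\mathcal T=\Theta\Big(\frac{\sqrt MD}{\varepsilon^{3/2}}+\frac{\tau D}{s\,\varepsilon^2}\Big)$$
with absolute constants, and Algorithm 1 attains this order.

In this range, memory, momentum and adaptive subspaces can gain only a constant factor over Algorithm 1. The full-space rate $O(U)$ is attainable exactly when $s=\Omega(\tau/\sqrt{M\varepsilon})$.

## 4 Future work

Corollary 3.1 does not cover $r\le5$, $s<2r+2$ or $n<\tau D/\varepsilon^2$. In particular, we do not know the smallest rank at which the exponent $3/2$ becomes necessary. Theorem 3.1 relies on Gaussian identities, and a version for sparse sketches would be useful. Our constants are not optimized and Algorithm 1 needs $M$ and $\tau$, so practical use would call for an adaptive radius.

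## A Preparation of the theoretical analysis

### A.1 Existing lemmas

**Lemma A.1** (Boucheron et al., 2013, for (i) and (ii); Pisier, 1986, for (iii)). Let $Z,Z'$ be independent standard Gaussian vectors.

(i) If $\Phi$ is real-valued and $L$-Lipschitz, then $X=\Phi(Z)-\mathbb E\Phi(Z)$ satisfies $\Pr[X>Lz]\le e^{-z^2/2}$ for $z\ge0$, and $\|X\|_{L^p}\le CL\sqrt p$ for $p\ge1$. For $m$ such variables, $\mathbb E\max_i|X_i|\le L\sqrt{2\log(2m)}$.

(ii) If $\Phi$ is vector-valued and $C^1$, with Jacobian $\Phi'$ of polynomial growth, then $\mathbb E\|\Phi(Z)-\mathbb E\Phi(Z)\|^2\le\mathbb E\|\Phi'(Z)\|_F^2$.

(iii) For $\Phi$ as in (ii) and $p\ge1$, we have $\|\Phi(Z)-\mathbb E\Phi(Z)\|_{L^p}\le\frac\pi2\|\Phi'(Z)Z'\|_{L^p}$.

**Lemma A.2** (Halko et al., 2011, Propositions 10.1 and A.3). Let $P$ be as in Theorem 3.1.

(i) For a fixed matrix $A$, we have $\mathbb E\|PA\|\le\|A\|_F/\sqrt s+\|A\|$.

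(ii) For a fixed subspace $W$ of dimension $2\le m\le s$ and any $\zeta>0$,
$$\Pr\Big[\min_{w\in W,\,\|w\|=1}\|Pw\|\le\zeta\Big]\le\Big(\frac{e\,s\,\zeta}{s-m+1}\Big)^{s-m+1}.$$

We also use standard net bounds. The unit ball of $\mathbb R^m$ has an $\eta$-net of size at most $(3/\eta)^m$ for $\eta\le1$. The unit sphere has a $1/4$-net of size at most $9^m$, and every symmetric $A$ satisfies $\|A\|\le2\max|v^\top Av|$ over that net.

### A.2 The optimality conditions of the subproblem

Omit the index $k$. The eigenvector equation for (1) reads
$$(\tilde H+\theta I)v=-t\tilde g/\Delta,\qquad\tilde g^\top v/\Delta=-t(\theta-\delta).\tag{3}$$
Since $-\theta$ is the smallest eigenvalue of (1), we also have $\theta\ge\delta$ and $\tilde H\succeq-\theta I$.

### A.3 A smooth step function

Let $\chi=0$ on $(-\infty,0]$, let $\chi=1$ on $[1,\infty)$, and let $\chi(u)=(1+e^{1/u-1/(1-u)})^{-1}$ in between. Then $\chi$ is $C^\infty$. On $(0,1)$ we have $\chi'=\chi(1-\chi)(u^{-2}+(1-u)^{-2})$, so everywhere
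$$\chi'\ge8\chi(1-\chi).\tag{4}$$

## B Proofs for theoretical analysis

### B.1 Proof of Theorem 3.1

Put $R(y)=R_x(\Delta y)/(\mu\Delta^2)$ and $K=\nabla^2R$. Then $R$, $\nabla R$ and $K$ vanish at $0$, and $K$ is $1$-Lipschitz. Every difference $A=K(y)-K(y')$ is the sum of a matrix of rank at most $2s$ and a matrix of nuclear norm at most $2\tau/\mu\le2s$. Hence
$$\|A\|_*\le2s(\|A\|+1),\qquad\sigma_{2s+i}(A)\le2s/i\quad(i\ge1).\tag{5}$$
Below, $\xi,\xi',\xi''$ are independent $\mathcal N(0,I_n/s)$ vectors.

**Lemma B.1.** Fix $y$ and $\alpha\in(0,1]$. Put $\eta=\alpha^{1/3}$ and $Y=y+\sqrt\alpha\,\xi$.

(a) $\|\mathbb E\nabla R(Y)-\nabla R(y)\|\le3\eta^2$ and $\|\mathbb EK(Y)-K(y)\|\le5\eta$.

(b) $\mathbb E\|(K(Y)-K(y))v\|\le8\eta$ for each fixed unit vector $v$.

(c) $\mathbb E\|\Pi(K(Y)-K(y))\Pi\|\le C\eta$ for each fixed orthogonal projector $\Pi$ of rank at most $5s/\eta$.

*Proof.* (a) We use the classical Landau interpolation argument. By the heat equation,
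$$h(y):=\mathbb ER(y+\sqrt\alpha\,\xi)-R(y)=\frac1{2s}\int_0^\alpha\mathbb E\operatorname{tr}K(y+\sqrt z\,\xi)\,dz.\tag{6}$$
By (5), $|h(y)-h(y')|\le2\alpha=2\eta^3$ whenever $\|y-y'\|\le1$. Also, $\nabla^2h$ is $2$-Lipschitz. For a unit vector $v$, Taylor's formula at $y\pm\eta v$ therefore gives
$$\big|\pm\eta\nabla h(y)^\top v+\tfrac12\eta^2v^\top\nabla^2h(y)v\big|\le\tfrac73\eta^3.$$
Subtracting and adding the two expressions gives $\|\nabla h\|\le\frac73\eta^2$ and $\|\nabla^2h\|\le\frac{14}3\eta$.

(b) Let $\Gamma(z)=(\nabla R(z+\eta v)-\nabla R(z))/\eta$. Then $\|\Gamma(z)-K(z)v\|\le\eta/2$. The Jacobian of $\Gamma$ is $(K(z+\eta v)-K(z))/\eta$. It has operator norm at most $1$ and, by (5), nuclear norm at most $4s/\eta$. Its squared Frobenius norm is thus at most $4s/\eta$. Lemma A.1(ii) yields
$$\mathbb E\|\Gamma(Y)-\mathbb E\Gamma(Y)\|^2\le\frac\alpha s\cdot\frac{4s}\eta=4\eta^2.$$
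So $\mathbb E\|K(Y)v-\mathbb EK(Y)v\|\le3\eta$, and (a) gives the claim.

(c) For a unit vector $v$, the variable $v^\top K(Y)v$ is a $\sqrt{\alpha/s}$-Lipschitz function of a standard Gaussian vector. Apply Lemma A.1(i) over a $1/4$-net of the unit sphere in the range of $\Pi$:
$$\mathbb E\|\Pi(K(Y)-\mathbb EK(Y))\Pi\|\le C\sqrt{(\alpha/s)(5s/\eta)}\le C\eta.$$
Now use (a). ∎

The next lemma removes the restriction to a fixed subspace.

**Lemma B.2.** For every $y$ and $\alpha\in(0,1]$, we have $\mathbb E\|K(y+\sqrt\alpha\,\xi)-K(y)\|\le C\alpha^{1/3}$.

*Proof.* The Lipschitz bound and (5) survive translating $R$ and subtracting a quadratic. So we may take $y=0$ and $K(0)=0$. Put $m(\alpha)=\mathbb E\|K(\sqrt\alpha\,\xi)\|$ and $\eta=\alpha^{1/3}$. Let $Y,Y'$ be independent copies of $\sqrt\alpha\,\xi$, and let $Z=Y+Y'$.

Let $\Pi$ project onto $\min\{n,2s+\lceil2s/\eta\rceil\}$ eigenvectors of $K(Z)$ whose eigenvalues are largest in absolute value, chosen measurably from $Z$. Its rank is at most $5s/\eta$, and (5) gives $\|(I-\Pi)K(Z)\|\le\eta$.

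Choose measurably from $Y$ a unit eigenvector $v$ of $K(Y)$ whose eigenvalue $\lambda$ satisfies $|\lambda|=\|K(Y)\|$. Put $w=(I-\Pi)v$. Since $\lambda w=(I-\Pi)K(Y)v$,
$$|\lambda|\,\|w\|\le\eta+\|(K(Z)-K(Y))v\|.$$
Given $Y$, the vector $v$ is fixed. Lemma B.1(b) thus gives $\mathbb E[|\lambda|\,\|w\|]\le9\eta$. Next,
$$(\Pi v)^\top K(Y)(\Pi v)=\lambda-2\lambda\|w\|^2+w^\top K(Y)w.$$
As $\|w\|\le1$, this implies $|\lambda|\le\|\Pi K(Y)\Pi\|+3|\lambda|\,\|w\|$. Therefore
$$m(\alpha)\le\mathbb E\|\Pi K(Y)\Pi\|+27\eta.$$

Now condition on $Z$, which fixes $\Pi$. Write $Y=Z/2+(Y-Y')/2$. The two summands are independent, and each has the law of $\sqrt{\alpha/2}\,\xi$. Lemma B.1(c), applied at the point $Z/2$ with $\alpha/2$ in place of $\alpha$, gives
$$\mathbb E\|\Pi K(Y)\Pi\|\le\mathbb E\|K(Z/2)\|+C\eta=m(\alpha/2)+C\eta.$$
Hence $m(\alpha)\le m(\alpha/2)+C\alpha^{1/3}$. We also have $m(\alpha)\le\sqrt{\alpha n/s}$, which tends to $0$ with $\alpha$. Iterating and summing the geometric series proves the lemma. ∎

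**Lemma B.3.** Let $p=6s$, $X=\sqrt{\alpha'}\,\xi'$ and $Y=X+\sqrt\alpha\,\xi$, where $\alpha,\alpha'\ge0$ and $\alpha+\alpha'\le1$. Then
$$\|\nabla^jR(Y)-\nabla^jR(X)\|_{L^p}\le C\alpha^{1/3}\qquad(j=0,1,2).$$

*Proof.* We treat $j=2,1,0$ in this order. Once the claim holds for $j$, its case $\alpha'=0$ gives
$$\|\nabla^jR(\sqrt z\,\xi)\|_{L^p}\le C\qquad(0\le z\le1).\tag{7}$$

*Case $j=2$.* Given $X$, the variable $\|K(Y)-K(X)\|$ is a $\sqrt{\alpha/s}$-Lipschitz function of a standard Gaussian vector. Lemmas B.2 and A.1(i) bound its $L^p$ norm by $C\alpha^{1/3}+C\sqrt{p\alpha/s}\le C\alpha^{1/3}$.

*Case $j=1$.* For a fixed matrix $A$ satisfying (5), Lemma A.1(i) and $\|A\|_F^2\le\|A\|\,\|A\|_*$ give
$$\|A\xi''\|_{L^p}\le\frac{\|A\|_F+C\sqrt p\,\|A\|}{\sqrt s}\le C(\|A\|+1).$$
Apply Lemma A.1(iii) conditionally on $X$, and then (7) with $j=2$:
$$\|\nabla R(Y)-\mathbb E[\nabla R(Y)\mid X]\|_{L^p}\le\tfrac\pi2\sqrt\alpha\,\|K(Y)\xi''\|_{L^p}\le C\sqrt\alpha.$$
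By Lemma B.1(a), the conditional mean is within $3\alpha^{2/3}$ of $\nabla R(X)$.

*Case $j=0$.* In the same way, (7) with $j=1$ gives
$$\|R(Y)-\mathbb E[R(Y)\mid X]\|_{L^p}\le\tfrac\pi2\sqrt\alpha\,\|\nabla R(Y)^\top\xi''\|_{L^p}\le C\sqrt\alpha.$$
The conditional mean equals $R(X)+h(X)$. By (5), (6) and (7),
$$\|h(X)\|_{L^p}\le\int_0^\alpha\big(\|K(X+\sqrt z\,\xi)\|_{L^p}+1\big)\,dz\le C\alpha.\qquad∎$$

*Proof of Theorem 3.1.* Fix $j$, and put $\Psi(u)=\nabla^jR(P^\top u)$ on the unit ball of $\mathbb R^s$. Suppose $u'-u\perp u$. Then $P^\top u$ and $P^\top(u'-u)$ are independent, and Lemma B.3 gives $\|\Psi(u')-\Psi(u)\|_{L^p}\le C\|u'-u\|^{2/3}$.

Now take arbitrary $u,u'$ in the ball with $\|u\|\le\|u'\|$. Since $s\ge2$, there is a point $u''$ with $u''-u\perp u$ and $\|u''\|=\|u'\|$. It satisfies $\|u''-u\|^2\le2\|u-u'\|$. The midpoint $\bar u$ of $u'$ and $u''$ is orthogonal to both $u'-\bar u$ and $u''-\bar u$. Applying the preceding bound to these three increments gives
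$$\|\Psi(u)-\Psi(u')\|_{L^p}\le C\|u-u'\|^{1/3}.$$

We finish by Kolmogorov chaining. Take $2^{-i}$-nets $\mathcal N_i$ of size at most $(3\cdot2^i)^s$, with $\mathcal N_0=\{0\}$. Link each point of $\mathcal N_i$ to a nearest point of $\mathcal N_{i-1}$. The $L^p$ norm of a maximum of $m$ variables is at most $m^{1/p}$ times their largest $L^p$ norm. Since $\Psi$ is continuous, $\Psi(0)=0$ and $s/p=1/6$,
$$\Big\|\sup_{\|u\|\le1}\|\Psi(u)\|\Big\|_{L^p}\le C\sum_{i\ge1}(3\cdot2^i)^{1/6}\,2^{-i/3}\le C.$$
Summing over $j$ proves the theorem. ∎

### B.2 Proofs of Lemmas 3.1 and 3.2

We omit the index $k$.

*Proof of Lemma 3.1.* Let $m=\max\{t,\|v\|\}$. By (3),
$$\tilde g^\top u+\tfrac12u^\top\tilde Hu=-\Delta^2\Big[(\theta-\delta)\Big(\frac tm-\frac{t^2}{2m^2}\Big)+\frac{\theta\|v\|^2}{2m^2}\Big].$$
Both terms in the bracket are nonnegative. If $\|v\|\ge t$, the second equals $\theta/2\ge\delta/2$. If $\|v\|<t$ and $\theta>2\delta$, the first equals $(\theta-\delta)/2\ge\delta/2$. Finally, $\|u\|\le\Delta$, so the Taylor remainder is at most $\mu\Delta^2S$. ∎

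*Proof of Lemma 3.2.* Let $q=\lfloor s/4\rfloor$. Split $H=H_1+H_2$, where $H_1$ keeps the $r+q$ eigenvalues of largest absolute value. Then $\|H_2\|_*\le\tau$ and $\|H_2\|\le\tau/(q+1)\le4\tau/s$. Choose a subspace $W$ of dimension $r+q+1\le3s/4$ that contains $g$ and the range of $H_1$.

Put $\zeta=e^{-5}/4$. Each of the following fails with probability at most $e^{-s}$:

- $S\le2C_0$, by Theorem 3.1 and Markov's inequality;
- $\|Pw\|\ge\zeta\|w\|$ for all $w\in W$, by Lemma A.2(ii);
- $\|P|H_2|^{1/2}\|\le6\sqrt{\tau/s}$. Indeed, its mean is at most $3\sqrt{\tau/s}$ by Lemma A.2(i), and Lemma A.1(i) applies with $L=2\sqrt\tau/s$ and $z=\sqrt{2s}$.

Assume that all three hold and that the iteration is short. The third gives $\|PH_2P^\top\|\le36\mu$ and $\|H_2P^\top\|\le12\mu$.

By (3), $P(g+HP^\top u)=-\theta u$. The vector $w=g+H_1P^\top u$ lies in $W$ and satisfies $\|Pw\|\le(2\delta+36\mu)\Delta$. Hence
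$$\|g_{k+1}\|\le\zeta^{-1}(2\delta+36\mu)\Delta+12\mu\Delta+2C_0\mu\Delta\le C\mu\Delta.$$

Let $\lambda=\lambda_{\min}(H)$. If $\lambda<-4\mu$, then a corresponding unit eigenvector $e_\lambda$ lies in the range of $H_1$. The map $\Pi_WP^\top$ is the adjoint of $P|_W$, so there is a vector $z$ with $\Pi_WP^\top z=e_\lambda$ and $\|z\|\le1/\zeta$. Then
$$-2\delta\|z\|^2\le z^\top\tilde Hz\le\lambda+36\mu\|z\|^2.$$
In all cases $\lambda\ge-C\mu$. The bound $\|H_{k+1}-H\|\le2C_0\mu$ completes the proof. ∎

### B.3 Proof of Theorem 3.2

The choice of $\Delta$ gives $C_1\mu\Delta\le\varepsilon$ and $C_1M\Delta\le\sqrt{M\varepsilon}$. So, at a short iteration, the conclusion of Lemma 3.2 implies (2). Also,
$$T-1\le\frac{D}{C_0\mu\Delta^2}=\frac{C_1^4D\mu}{C_0\varepsilon^2},\qquad\mu\le\sqrt{M\varepsilon}+\frac\tau s,$$
which proves the bound on $T$.

(a) Sum Lemma 3.1 over $k$ and use $\mathbb ES_k\le C_0$. The expected fraction of iterations that are not short is at most
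$$\frac{2D}{T\delta\Delta^2}+\frac{2C_0\mu}\delta\le\frac1{10}.$$
Since $s\ge4$, the success probability is at least $0.9-3e^{-4}>4/5$.

(b) With probability at least $1-3Te^{-s}$, the conclusions of Lemma 3.2 hold at all $T$ iterations. Each iteration that is not short then lowers $f$ by at least $\frac9{20}\delta\Delta^2$. Since $\frac9{20}T\delta\Delta^2>D$, some iteration is short. ∎

### B.4 Proof of Theorem 3.3

We construct a random function $F(t,y)$ on $\mathbb R\times\mathbb R^5$, and call $t$ the time. Along the bottom of a moving well, $F$ decreases with time. Outside the well, it increases. A deep well must be wide to be smooth, and a wide well is easy to find. We therefore store most of the depth in the walls of nested rooms, which lets the well stay narrow.

#### B.4.1 Rooms and phases

Let $\gamma=10/7$ and $\ell_j=\Lambda^{\gamma^j}$ for $j\ge0$. Here $\Lambda$ is a large absolute constant, fixed in Lemma B.6; in particular $\ell_{j+1}\ge4\ell_j$. The constants $C,c$ may depend on $\Lambda$. We will use
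$$\gamma^3<3,\qquad5(\gamma^2-\gamma)=150/49>3.06.\tag{8}$$

A *room* is a list of *phases*, defined recursively.

- A room of level $2$ consists of one *exit phase*.
- A room of level $j\ge3$ consists of $m_j$ blocks followed by an exit phase. Each block is an *entry phase* followed by a room of level $j-1$.

A room *owns* the entry and exit phases listed in its definition, and these have its level. It *contains* these phases and all phases of its subrooms.

The number of phases contained in a room satisfies $N_2=1$ and $N_j=m_j(N_{j-1}+1)+1$. Let $m_j$ be the largest integer for which $N_j\le\ell_{j-2}^3$. Since $N_{j-1}+1\le\ell_{j-2}^3/2$, we have $m_j\ge1$ and $N_j\ge\ell_{j-2}^3/2$ for $j\ge3$.

The construction uses one *root* room of level $J\ge3$, which may have any number of blocks from $1$ to $m_J$. Number its phases $1,\dots,N$. The attainable values of $N$ start at $3$ and are unbounded, and consecutive ones differ by a factor of at most $2$.

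A phase of level $j$ lasts $3\ell_j$ units of time. Consider a room containing $N'$ phases. For $j\ge4$, its phases of level $j$ number at most twice its subrooms of level $j-1$, hence at most $2N'/N_{j-1}$. By (8), the total duration of its phases is at most
$$3\ell_3N'+12N'\sum_{j\ge4}\ell_{j-3}^{\gamma^3-3}\le CN'.\tag{9}$$

#### B.4.2 The function

Let $\phi(z)=\chi(\|z\|-1)$. It equals $0$ for $\|z\|\le1$ and $1$ for $\|z\|\ge2$.

The well has center $a(t)$, radius $\rho(t)$ and depth $b(t)$. While a room $v$ of level $j(v)$ is *present*, it has a center $c_v$ and a weight $\beta_v(t)\ge0$. Define
$$F(t,y)=-\vartheta(t)+V(y)+b(t)\,\phi\Big(\frac{y-a(t)}{\rho(t)}\Big)+\sum_{v\text{ present}}\beta_v(t)\,\phi\Big(\frac{y-c_v}{\ell_{j(v)}}\Big).\tag{10}$$
The phases run consecutively from time $\ell_J$ to a time $t_{\rm end}\le CN$. We set
$$V(y)=\int_0^{\|y\|}\chi(z-\ell_J)\,dz,\qquad\vartheta(0)=0,\qquad\vartheta'(t)=1-2\chi(t-t_{\rm end}).$$

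A quantity *glides* from $A$ to $A'$ during $[t_*,t_*+\ell]$ if it equals $A+(A'-A)\chi((t-t_*)/\ell)$ there. Unless stated otherwise, $b'=2$, and $a$, $\rho$ and the weights are constant.

**Start.** The root is always present, with center $z_0=0$ and weight $0$. For $t\le0$, let $a=0$, $\rho=2\ell_J$ and $b'=2\chi(t+1)$, with $b(0)=2\ell_J$. During $[0,\ell_J]$, the radius glides to $\ell_{J-2}$.

**Phase $k$.** Suppose it is owned by a room $v$ of level $j$. Its target is $z_k=c_v+\frac14\ell_j\zeta_k$, where $\zeta_1,\dots,\zeta_N$ are independent and uniform in the unit ball of $\mathbb R^5$. The phase has three stages, each of duration $\ell_j$.

1. *Move.* The center glides from $z_{k-1}$ to $z_k$, with $\rho=\ell_{j-2}$.
2. *Widen.* The radius glides to $\ell_{j-1}$.
3. The last stage depends on the type of phase.
   - *Open* (entry phase). The next subroom $w$ becomes present, with $c_w=z_k$ and $\beta_w=b-\ell_{j-1}$. The depth is reset to $b=\ell_{j-1}$. Then the radius glides to $\ell_{j-3}$.
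   - *Close* (exit phase). Let $t_*$ be the start of the stage, $b_0=b(t_*)$ and $b_1=b_0+\beta_v(t_*)$. Let $\log\hat b$ glide from $\log b_0$ to $\log b_1$. Set $b=\hat b+2(t-t_*)$ and $\beta_v=b_1-\hat b$. Afterwards $v$ is no longer present. For the root this stage transfers nothing, and we regard the root as never closing.

**End.** For $t\ge t_{\rm end}$, let $b'=2-2\chi(t-t_{\rm end})$.

Only the centers are random. Opening a room splits one term of (10) into two terms with the same center and radius, and every glide is flat to all orders at its endpoints. Hence $F$ is $C^\infty$.

The following properties hold within each stage of $[0,t_{\rm end}]$.

**(P1)** We have $\beta_v'\le0$ and $b+\sum_v\beta_v=2\ell_J+2t$. In particular, $b'\ge2$.

This is immediate from the rules.

**(P2)** The ball $B(c_w,2\ell_{j(w)})$ of a subroom lies in the core $B(c_v,\ell_{j(v)})$ of its parent. The ball $B(a,2\rho)$ of the well lies in the core of every present room, with two exceptions: a room that is opening, and the root during $[0,\ell_J]$. In both exceptions, that room is concentric with the well.

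Indeed, let phase $k$ be owned by $v$, of level $j$. Then $z_{k-1}$ is either $c_v$ or lies within $\ell_{j-1}/4$ of an earlier target of $v$. So $\|a-c_v\|\le\ell_j/2$, while $2\rho\le2\ell_{j-1}\le\ell_j/2$.

**(P3)** We have $\rho\le b\le C\rho^3$ and $\beta_v\le C\ell_{j(v)-1}^3$.

Let $v$ be a room of level $j$ that is present and not closing. The sum of $b$ and the weights of all present rooms nested in $v$ starts at $\ell_j$ ($2\ell_J$ for the root) and grows at rate $2$. By (8) and (9), the age of $v$ is at most $\ell_{j+1}+CN_j\le C\ell_{j-2}^3$. So the sum is at most $C\ell_{j-2}^3$, which bounds the weights of the subrooms.

If $v$ is the innermost such room, then $\rho\ge\ell_{j-2}$, so $b\le C\rho^3$. Finally, $b$ is at least the starting value of the innermost present room, and $\rho$ is at most that value.

**(P4)** For $i=1,2,3$, we have $\|a^{(i)}\|+|\rho^{(i)}|\le C\rho^{1-i}$ and $|b^{(i)}|+|\beta_v^{(i)}|\le Cb\rho^{-i}$.

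In a stage of duration $\ell_j$, the center and radius change by $O(\ell_j)$, and $\rho\le2\ell_j$. This gives the first bound. Outside closing stages, the second follows from $b'=2$ and $b\ge\rho$.

In a closing stage of level $j$, we have $\rho=\ell_{j-1}$. By (P3), $\log(b_1/b_0)\le C\log\ell_{j-1}\le C\ell_j/\ell_{j-1}$. Hence $|\hat b^{(i)}|\le C\hat b\rho^{-i}$, and the second bound follows.

#### B.4.3 Smoothness and stationary points

**Lemma B.4.** We have $F(0,0)-\inf F\le CN$, $\|\nabla^3F\|\le C$ and $\|\nabla^2F\|\le CN^{1/3}$.

*Proof.* Note that $F(0,0)=0$ and $F\ge-\vartheta\ge-t_{\rm end}-1$. The second and third derivatives of $\vartheta$ and $V$ are bounded by $C$.

By (P3), (P4) and the chain rule, the third derivatives of the well term are at most $Cb\rho^{-3}\le C$. The same bound is immediate for $t\notin[0,t_{\rm end}]$, where $a$ and $\rho$ are constant.

At most one room of each level is present. The third derivatives of the room terms in $y$ therefore sum to at most $C\sum_j(\ell_{j-1}/\ell_j)^3\le C$. Only a closing room depends on $t$, and its third derivatives involving $t$ are at most $Cb\rho^{-3}\le C$.

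The sum of the well and room terms thus has bounded third derivatives. By (P1), it takes values in $[0,CN]$. A symmetric second difference with step $N^{1/3}$ bounds its Hessian by $CN^{1/3}$. ∎

**Lemma B.5.** We have $\|\nabla F(t,y)\|\ge c$ unless $t>t_{\rm end}$ and $y\in B(a(t),2\rho(t))$.

*Proof.* Let $\omega=\phi((y-a)/\rho)$.

Suppose $t\le0$. If $\|y\|\le2\ell_J$, then $\partial_tF=-1$. Otherwise the radial derivative of $F$ in $y$ is at least $1$.

Suppose $t\ge0$ and $\omega=1$. For $t\le t_{\rm end}$, (P1) gives $\partial_tF\ge-1+b'+\sum_v\beta_v'=1$. For $t>t_{\rm end}$, we have $\partial_tF=-\vartheta'+b'=1$.

It remains to treat $0\le t\le t_{\rm end}$ with $\omega<1$. Put $G=b\|\nabla_y\omega\|$. By (4),
$$G\ge8(b/\rho)\,\omega(1-\omega).$$
By (P2), the $y$-gradient of every other term of (10) either vanishes or points in the same radial direction. Thus $\|\nabla_yF\|\ge G$.

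A closing room contributes nothing at such a point. By (P4),
$$|\partial_tF-(b'\omega-1)|=b\,|\partial_t\omega|\le(\|a'\|+2|\rho'|)\,G\le CG.$$
If $\omega\ge3/4$, then $b'\ge2$ gives $\partial_tF\ge\frac12-CG$. If $\omega<3/4$, then $b'\omega\le C(b/\rho)\omega\le CG$, so $\partial_tF\le-1+CG$. In both cases $|\partial_tF|+C\|\nabla_yF\|\ge\frac12$. ∎

#### B.4.4 The probability of finding the well

Let *slab* $i$ be the set of points whose time lies in phase $i$, with the left endpoint excluded. Extend slab $N$ to $t=+\infty$, and let slab $0$ consist of all points before slab $1$.

Fix $0\le k<N$. A point $(t,y)$ in a slab $i>k$ is *$k$-revealing* if $y$ lies in the ball of the well, or in the ball of a present room that was opened after phase $k$.

Define $F_k$ from (10) as follows: in the slabs beyond $k$, replace by $1$ the factors $\phi$ of the well and of those rooms. Then $F_k$ depends only on $\zeta_1,\dots,\zeta_k$. At every point that is not $k$-revealing, $F$ and $F_k$ have the same value and derivatives, computed within the slab.

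**Lemma B.6.** If $\Lambda$ is large enough, then every fixed point in a slab $i\ge k+2$ satisfies
$$\Pr[\text{the point is $k$-revealing}\mid\zeta_1,\dots,\zeta_k]\le10^{-3}(i-k)^{-1.01}.$$

*Proof.* Let $v$ be the smallest room that contains the phases $k+1,\dots,i-1$, and let $j$ be its level. Then $i-k\le N_j+1\le2\ell_{j-2}^3$. The room $v$ and its ancestors were already present at the end of phase $k$, so the conditioning fixes their centers.

By minimality, $v$ owns one of the phases $k+1,\dots,i-1$. Let $i'$ be the last such phase. Its target $z_{i'}$ is conditionally uniform in $B(c_v,\ell_j/4)$. There are three cases.

*Case 1: phase $i'$ opens a subroom that contains phase $i$.* By (P2), a revealing point satisfies $\|y-z_{i'}\|\le2\ell_{j-1}$. This has probability at most $(8\ell_{j-1}/\ell_j)^5$.

*Case 2: phase $i'$ opens a subroom, and phase $i$ is the next phase owned by $v$.* Then $\|z_{i-1}-z_{i'}\|\le\ell_{j-1}/4$. A revealing point therefore satisfies
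$$\|y-(1-\lambda)z_{i'}-\lambda z_i\|\le3\ell_{j-1},\tag{11}$$
where $\lambda\in[0,1]$ is determined by $t$. The two targets are conditionally independent, and one of them has weight at least $1/2$. Given the other, it must fall in a ball of radius $6\ell_{j-1}$. The probability is at most $(24\ell_{j-1}/\ell_j)^5$.

*Case 3: phase $i'$ is the exit phase of $v$.* Then $i'=i-1$, and phase $i$ is owned by the parent of $v$. The target $z_i$ is conditionally independent of $z_{i'}$ and uniform in a ball of radius $\ell_{j+1}/4$. During the move stage, $\rho=\ell_{j-1}$ and no room opened after phase $k$ is present. So (11) and the bound of Case 2 apply. After the move stage, a revealing point satisfies $\|y-z_i\|\le2\ell_j$. This has probability at most $(8\ell_j/\ell_{j+1})^5\le(8\ell_{j-1}/\ell_j)^5$.

By (8), the probability in every case is at most
$$24^5\,\ell_{j-2}^{-3.06}\le24^5\,\Lambda^{-0.03}\Big(\frac{i-k}2\Big)^{-1.01}.$$
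We fix $\Lambda$ so large that this gives the claim. ∎

**Lemma B.7.** An algorithm with at most $q-1$ queries outputs a point with $\|\nabla F\|<c$ with probability at most $q/N+1/10$. Here $c$ is the constant of Lemma B.5.

*Proof.* Fix the algorithm's random seed, and count its output as one more query. Call an index $k\in\{0,\dots,N-1\}$ *crowded* if, for some $h\ge1$, at least $h$ queries lie in the slabs $k+1,\dots,k+h$.

At most $q$ indices are crowded. To see this, take the smallest crowded $k$ and a corresponding $h$. Charge the $h$ indices $k,\dots,k+h-1$ to the queries in those slabs, and repeat with the indices from $k+h$ onward. No query is charged twice. By averaging, some fixed $k$ is crowded with probability at most $q/N$.

Run the algorithm with answers taken from $F_k$. Let $\mathcal Q$ be the longest initial segment of this simulated run for which $k$ is not crowded. It depends only on $\zeta_1,\dots,\zeta_k$.

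Suppose the true run succeeds and $k$ is not crowded in it. By Lemma B.5, its output is $k$-revealing. The two runs make the same queries up to and including the first $k$-revealing one. That query therefore belongs to $\mathcal Q$.

Sort the queries of $\mathcal Q$ that lie beyond slab $k$ by their slabs. Since $k$ is not crowded, the $m$-th lies in a slab $i$ with $i-k\ge m+1$. By Lemma B.6, $\mathcal Q$ contains a $k$-revealing point with probability at most
$$10^{-3}\sum_{h\ge2}h^{-1.01}\le\frac1{10}.\qquad∎$$

#### B.4.5 Rescaling

Let $C_2$ and $c_2$ be the constants of Lemmas B.4 and B.5. Put
$$f(x)=A\,F(x_1/\varrho,\dots,x_6/\varrho),\qquad\varrho^2=\frac{2C_2\varepsilon}{c_2M},\qquad A=\frac{2\varepsilon\varrho}{c_2}.$$
The Hessian of $f$ is $M$-Lipschitz, and every $\varepsilon$-FOSP of $f$ gives a point with $\|\nabla F\|<c_2$.

The ratio $D/(C_2A)$ is an absolute constant times $U$. For $U\ge C$, we can therefore choose an attainable $N$ between $D/(2C_2A)$ and $D/(C_2A)$. Then $f(0)-\inf f\le D$ and
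$$\|\nabla^2f\|\le C_2AN^{1/3}/\varrho^2\le C(M^2D)^{1/3}.$$
By Lemma B.7, an algorithm with $q\le N/4$ succeeds with probability at most $0.35$ on average over $f$. The same bound holds for some fixed $f$. ∎

### B.5 Proof of Theorem 3.4

We use the standard device of hiding a random direction. Let $a$ be uniform on the unit sphere of $\mathbb R^n$, and put $\kappa=\tau/n\le\varepsilon^2/D$. Define
$$Q(x)=\tfrac\kappa2\|x\|^2-2\varepsilon\,a^\top x,\qquad h(z)=\int_0^z\chi(2+2u/D)\,du,\qquad f=h\circ Q.$$
The function $h$ is convex and nondecreasing, with $h'=1$ on $[-D/2,\infty)$ and $h'=0$ on $(-\infty,-D]$. So $f$ is convex, $f(0)=0$ and $f\ge-D$. Moreover,
$$\nabla^2f=h''(Q)\,\nabla Q\nabla Q^\top+\kappa\,h'(Q)\,I,\qquad\|\nabla Q\|^2=4\varepsilon^2+2\kappa Q.\tag{12}$$

The first identity gives Assumption 2 with $r=1$. The third derivative of $f$ vanishes unless $Q<0$, in which case $\|\nabla Q\|\le2\varepsilon$. Therefore
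$$\|\nabla^3f\|\le C\Big(\frac{\varepsilon^3}{D^2}+\frac{\kappa\varepsilon}D\Big)\le\frac{CM}{U^2}\le M$$
when $U$ is large enough. This gives Assumption 1. By (12), every stationary point has $Q\le-D$, and the Hessian vanishes there.

If $Q(x)\ge-D/2$, then (12) gives $\|\nabla f(x)\|^2\ge3\varepsilon^2$. On a linear subspace $W$, we have $Q\ge-2\varepsilon^2\|\Pi_Wa\|^2/\kappa$. Hence $W$ contains an $\varepsilon$-FOSP only if
$$\|\Pi_Wa\|^2>\frac{\tau D}{4n\varepsilon^2}.\tag{13}$$

Fix the algorithm's seed. Let $W$ be the linear span of the queried affine subspaces and the output. Its dimension is at most $m=\min\{n,(T+1)(s+1)\}$.

Each answer is determined by the projection of $a$ onto the span of the queries made so far. Orthonormalizing along the run, and padding at the end, gives orthonormal vectors $w_1,\dots,w_m$ whose span contains $W$. Each $w_i$ is determined by $a^\top w_1,\dots,a^\top w_{i-1}$.

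Given these numbers, the remaining component of $a$ is rotationally invariant in the orthogonal complement of $w_1,\dots,w_{i-1}$. By induction, $(a^\top w_i)_{i\le m}$ has the law of the first $m$ coordinates of $a$. Thus $\mathbb E\|\Pi_Wa\|^2\le m/n$.

By (13) and Markov's inequality, the success probability is at most $4m\varepsilon^2/(\tau D)$. For this to reach $1/2$, we need $(T+1)(s+1)\ge\tau D/(8\varepsilon^2)$. ∎
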